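# ON POLYNOMIAL TIME AVERAGE COST CONTROL OF A MARKOV CHAIN OBSERVED IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with finitely many states and controls is observed in Gaussian white noise through affinely independent signals, for instance through one indicator per state. We fix the number of states and the (rational) signals. We prove that $n$ binary digits of the optimal long run expected average cost, together with a $2^{-n}$-optimal control, can be computed in time polynomial in $n$ and in the length of the rational data. The transition matrices are arbitrary: neither positivity nor irreducibility is required. The proof reduces the problem to boundedly many discounted problems, and solves these by a positive finite rank approximation of the kernel of the filter.

*2020 Mathematics Subject Classification:* Primary 93E20, 93E11; Secondary 90C40, 68Q25.

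*Key words and phrases:* partially observed control, long run average cost, multichain model, filtering process, optimal stopping, polynomial time.

## 1. Introduction

Let $x_k$, $k\ge0$, be a controlled Markov chain on $E=\{1,\dots,s\}$, $s\ge2$, with initial law $\mu$ and transition matrices $P^v$, where $v$ ranges over a finite set $V$. The controller sees
$$y_k=h(x_k)+w_k,\qquad k\ge1,\tag{1}$$
where $h$ takes values in a Euclidean space and the $w_k$ are independent standard Gaussian vectors. The control $v_k$ is a Borel function of $y_1,\dots,y_k$. Given costs $c(i,v)\in[0,1]$, put
$$J_\mu(\{v_k\})=\limsup_{T\to\infty}T^{-1}\,\mathbb E\sum_{k=0}^{T-1}c(x_k,v_k),\qquad \lambda(\mu)=\inf_{\{v_k\}}J_\mu(\{v_k\}).\tag{2}$$

Let $S$ be the simplex of laws on $E$, with vertices $e_1,\dots,e_s$, and let $\varphi_j$ be the density of $h(j)+w_1$. The conditional law $\pi_k$ of $x_k$ satisfies $\pi_0=\mu$ and
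$$\pi_{k+1}=G(\pi_kP^{v_k},y_{k+1}),\qquad G(q,y)(j)=\frac{q(j)\varphi_j(y)}{\sum_iq(i)\varphi_i(y)}.\tag{3}$$
It is a controlled Markov process with running cost $C(\nu,v)=\sum_i\nu(i)c(i,v)$ and kernel
$$\Pi^vf(\nu)=\Phi f(\nu P^v),\qquad \Phi f(q)=\int f(G(q,y))\sum_jq(j)\varphi_j(y)\,dy.\tag{4}$$
Our only structural assumption concerns the sensor:

**(A)** the points $h(1),\dots,h(s)$ are affinely independent.

Di Masi and Stettner [9] studied the indicator sensor $h(i)=h_ie_i$, which satisfies (A) when all $h_i\ne0$. For transition probabilities bounded away from zero they proved uniform ergodicity of the filter, and they built an adaptive procedure out of finitely many nearly optimal controls. They pointed out that the average cost problem for general irreducible chains was open, and they left the computation of the nearly optimal controls to existing approximation methods.

We treat both questions for finite $V$ and sensors satisfying (A), and we drop irreducibility as well. The main result is Theorem 4. *For fixed $s$ and a fixed rational sensor satisfying (A), the value $\lambda(\mu)$ to within $\varepsilon$ and an $\varepsilon$-optimal control can be computed in time polynomial in $\log(1/\varepsilon)$ and in the binary length of the rational data $P^v,c,\mu$.* No mixing constant enters the running time. The degree of the polynomial grows rapidly with $s$, and we make no claim of practical efficiency. If $s$ is not fixed, the problem is NP-hard (Remark 2).

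In Section 2 we identify $\lambda$ with the value of a stopping problem. In Section 3 we show that this problem is approximated within $\varepsilon$ by a discounted one whose discount factor has only polylogarithmically many digits. Section 4 solves discounted problems in polynomial time, and Section 5 assembles the algorithm.

Without a condition on the sensor, $\lambda$ cannot be approximated by any algorithm [16]. Threshold problems for unobserved chains are undecidable even for a fixed number of states [5]. Approximation is known to be possible under a Doeblin condition [7], and for revealing models, where the state is disclosed exactly with positive probability [1]. Neither condition is assumed here, and exact disclosure by an observation is impossible in (1). Grid methods [15], [19] and finite window methods [13], [11], [10] need discounting, a finite horizon or ergodicity. For a fixed model their guarantees require a power of $1/\varepsilon$ operations, which is exponential in the number of digits. To our knowledge, a bound polynomial in $\log(1/\varepsilon)$ is new even for positive matrices and even for discounted cost.

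Several ideas are borrowed. Decompositions by supports of the filter are used in [3]. Invariant measures characterize long run values in [18], and controls with a transient phase followed by a recurrent one appear in [8]. That analytic noise makes invariant measures of uncontrolled systems rapidly computable was shown in [6]. The Gaussian lattice sums of Lemma 3 are familiar from [17]. Lemma 4 adapts the complexified cell decompositions of [4]; for high precision volumes of a given semialgebraic set see also [14].

## 2. Reduction to a stopping problem

Throughout, $K$ and $K_1$ denote positive constants depending only on $s$ and $h$, and $K$ may change from line to line. We fix $p\in(0,1/s]$ such that every nonzero entry of every $P^v$ is at least $p$.

Call $f:S\to[0,1]$ a *risk function* if it is the infimum of a family of linear functions with coefficients in $[0,1]$. Such a function is concave and is $1$-Lipschitz for the distance $\frac12\sum_i|\nu(i)-\nu'(i)|$. In particular, $|f(\nu)-f(e_j)|\le1-\nu(j)$.

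If $f$ is a risk function, so is $\Phi f$. Indeed, the family of coefficient vectors may be taken countable, and then
$$\Phi f(q)=\inf_{a(\cdot)}\sum_jq(j)\int a_j(y)\varphi_j(y)\,dy,$$
where $a(\cdot)$ runs over the Borel maps into that family. Also, $\Phi$ preserves continuity. The posterior $G(q,y)$ has the same support as $q$ and has mean $q$, so for concave $f$,
$$\sum_jq(j)f(e_j)\le\Phi f(q)\le f(q).\tag{5}$$

All our discounted problems have the following form. There are a number $\eta\in(0,1)$ and at most $2^s$ *modes* $B$, each with a finite nonempty action set $A(B)$. An action $a$ has a next mode $B_a$, a stochastic matrix $P_a$, a factor $\gamma_a\in[0,1-\eta]$ and a cost vector $c_a\in[0,1-\gamma_a]^s$. The Bellman equation is
$$U(B,\nu)=\min_{a\in A(B)}Q_a(\nu),\qquad Q_a(\nu)=\langle c_a,\nu\rangle+\gamma_a\,\Phi U(B_a,\cdot)(\nu P_a).\tag{6}$$
Its unique bounded Borel solution is the decreasing limit of the iterates started from the constant $1$. Hence $U(B,\cdot)$ and $Q_a$ are risk functions.

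**Lemma 1.** *There is an integer $K_1$ with the following property. If $0<\theta\le1/2$ and $q(j)\ge\theta$, then the posterior $\pi$ obtained from the prior $q$ satisfies $\pi(j)\ge1-\theta$ with probability at least*
$$\rho(\theta):=\exp(-K_1\ln^2(1/\theta)).$$

**Proof.** The state is $j$ with probability at least $\theta$. Given this, (A) implies that $(\ln\varphi_j(y)-\ln\varphi_i(y))_{i\ne j}$ is a nondegenerate Gaussian vector. It lies in the cube $[2\ln(1/\theta),2\ln(1/\theta)+1]^{s-1}$ with probability at least $\exp(-K\ln^2(1/\theta))$. On that event $(1-\pi(j))/\pi(j)\le\theta^2/q(j)\le\theta$. ■

For nonempty $B\subset E$, let $S_B$ be the set of laws carried by $B$, and put
$$Bv=\{j:P^v(i,j)>0\text{ for some }i\in B\}.$$
Then $\operatorname{supp}\pi_{k+1}=(\operatorname{supp}\pi_k)v_k$, whatever is observed.

Let $\mathcal C$ be a nonempty set of pairs $(B,v)$, and call their first components *nodes*. We say that $\mathcal C$ is a *class* if:

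1. $Bv$ is a node whenever $(B,v)\in\mathcal C$;
2. the graph with vertices $(B,i)$, where $B$ is a node and $i\in B$, and with edges $(B,i)\to(Bv,j)$ for $(B,v)\in\mathcal C$ and $P^v(i,j)>0$, is strongly connected;
3. if $(B,v)\in\mathcal C$ and $P^{v'}$ has the same zero entries as $P^v$, then $(B,v')\in\mathcal C$.

A recurrent class of any $P^v$ gives an example. By condition 3, the number of classes is bounded in terms of $s$ alone, and they can be listed from the zero patterns of the matrices.

For a class $\mathcal C$ consider the following instance of (6), whose modes are the nodes:
$$U_\eta(B,\nu)=\min_{v:(B,v)\in\mathcal C}\{\eta C(\nu,v)+(1-\eta)\Pi^vU_\eta(Bv,\cdot)(\nu)\}.\tag{7}$$
Let $U_\eta^-$ and $U_\eta^+$ be the minimum and maximum of $U_\eta(B,\nu)$ over nodes $B$ and $\nu\in S_B$. Put $N=s2^s$.

**Lemma 2.** *For $0<\theta\le p^{N+1}$,*
$$U_\eta^+-U_\eta^-\le\theta+\eta N/\rho(\theta).\tag{8}$$

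**Proof.** We may assume $U_\eta^+-U_\eta^->\theta$. By concavity the minimum is attained at some $(B',e_j)$. Let the maximum be attained at $(B,\nu)$, and choose $i$ with $\nu(i)\ge1/s$.

There is a path from $(B,i)$ to $(B',j)$ of length between $1$ and $N$. Multiplying $\nu$ by the matrices along it gives a law $q\in S_{B'}$ with $q(j)\ge p^{N+1}$. Apply (7) along the path, using the upper bound in (5) at all steps but the last. By Lemma 1,
$$U_\eta^+\le\eta N+\Phi U_\eta(B',\cdot)(q)\le\eta N+U_\eta^+-\rho(\theta)(U_\eta^+-U_\eta^--\theta).\qquad■$$

Suppose that $\pi_0\in S_{B_0}$, $(B_k,v_k)\in\mathcal C$ and $B_{k+1}=B_kv_k$. Summing (7) along the trajectory gives
$$U_\eta^--\frac1{\eta T}\le\frac1T\,\mathbb E\sum_{k<T}C(\pi_k,v_k)\le U_\eta^++\varepsilon+\frac1{\eta T}.\tag{9}$$
The first inequality holds for every such control. The second holds if each $v_k$ attains the minimum in (7) within $\varepsilon\eta$. It follows that $U_\eta^-\le U_{\eta'}^+$ for all $\eta,\eta'$. By (8), there is a unique number $\lambda_{\mathcal C}$ with
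$$U_\eta^-\le\lambda_{\mathcal C}\le U_\eta^+\quad\text{for all }\eta,\tag{10}$$
and both bounds converge to it as $\eta\to0$.

Define the risk function
$$\psi(\nu)=\min_{\mathcal C,B}\{\lambda_{\mathcal C}\,\nu(B)+1-\nu(B)\},\tag{11}$$
where $B$ runs over the nodes of $\mathcal C$. The problem of control and stopping with terminal cost $\psi$ has value $\Lambda=\lim_k\Lambda_k$, where
$$\Lambda_0=\psi,\qquad\Lambda_{k+1}=\min\{\psi,\min_v\Pi^v\Lambda_k\}.\tag{12}$$
The sequence decreases. Thus $\Lambda$ is a risk function with $\Lambda\le\psi$ and $\Lambda\le\Pi^v\Lambda$ for all $v$.

**Theorem 1.** *Under (A), $\lambda=\Lambda$ for arbitrary transition matrices.*

**Proof.** Use an optimal rule for $\Lambda_k$. At its stopping time $\tau$ choose $(\mathcal C,B)$ attaining the minimum in (11). Restart the recursion (3) from $\pi_\tau(\cdot\mid B)$, or from any law in $S_B$ if $\pi_\tau(B)=0$, and follow the minimizers in (7).

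Conditionally on $x_\tau\in B$ the restarted filter is the true one, so by (9) the average cost is at most $U_\eta^+$. Otherwise it is at most $1$. Letting $\eta\to0$ and $k\to\infty$ gives $\lambda\le\Lambda$.

For the converse, fix any control. Let $\Psi$ be a weak limit point of the averages over $k<T$ of the laws of $(\pi_k,v_k)$. Then
$$\int\Pi^vf(\nu)\,\Psi(d\nu,dv)=\int f(\nu)\,\Psi(d\nu,dv)\tag{13}$$
for continuous $f$, and hence for bounded Borel $f$. Since $\Lambda(\pi_k)$ is a submartingale, $\int\psi\,d\Psi\ge\int\Lambda\,d\Psi\ge\Lambda(\mu)$. It remains to prove $\int C\,d\Psi\ge\int\psi\,d\Psi$.

Let $\mathcal D$ consist of the pairs $(B,v)$ for which $\{\operatorname{supp}\nu=B\}\times\{v\}$ has positive measure. Give the edge $(B,i)\to(Bv,j)$ associated with such a pair the positive weight
$$\int_{\operatorname{supp}\nu=B}\nu(i)P^v(i,j)\,\Psi(d\nu,\{v\}).$$
Taking $f(\nu)=\nu(j)1\{\operatorname{supp}\nu=B'\}$ in (13) shows that inflow equals outflow at every vertex. Therefore the nodes of $\mathcal D$ are exactly the sets $Bv$ with $(B,v)\in\mathcal D$, and no edge joins different strongly connected components.

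Fix a component $\Gamma$. Put $\Gamma_B=\{i:(B,i)\in\Gamma\}$ and $f(\nu)=\nu(\Gamma_{\operatorname{supp}\nu})$. Since no edge enters or leaves $\Gamma$, we have $\Pi^vf(\nu)=f(\nu)$ almost everywhere. By (13) applied to $f^2$, the variance of $f$ under $\Pi^v(\nu,\cdot)$ vanishes almost everywhere.

By Lemma 1, the posterior comes arbitrarily close to each $e_j$, $j\in Bv$, with positive probability. Hence $\Gamma_{Bv}$ is empty or equals $Bv$ for every $(B,v)\in\mathcal D$. The pairs of $\mathcal D$ with $\Gamma_B=B$ therefore satisfy conditions 1 and 2. Adding the pairs required by condition 3 gives a class $\mathcal C$ with the same nodes.

Let $\Psi_\Gamma$ be the restriction of $\Psi$ to the laws whose support is one of these nodes. It also satisfies (13). Integrating (7) with $B=\operatorname{supp}\nu$ gives
$$\int C\,d\Psi_\Gamma\ge\int U_\eta(\operatorname{supp}\nu,\nu)\,d\Psi_\Gamma .$$
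As $\eta\to0$ the right side tends to $\int\lambda_{\mathcal C}\,d\Psi_\Gamma$, which is at least $\int\psi\,d\Psi_\Gamma$. Summing over $\Gamma$ finishes the proof. ■

**Remark 1.** Discounting the original costs would not give our result. Consider a variant of the tiger problem, with states $1,2$ and an absorbing state $\partial$. The controller may wait, which preserves the state, or guess it. A correct guess costs $0$ and redraws the state uniformly from $\{1,2\}$. A wrong guess leads to $\partial$. All steps other than correct guesses cost $1$.

A class containing a correct guess cannot involve $\partial$, so the guess must be made at a singleton node. It leads to the node $\{1,2\}$, where only waiting avoids $\partial$, and the singleton is never regained. So there is no such class, and $\lambda=1$. However, waiting $K\ln(1/\eta)$ steps before each guess gives, from state $1$, a normalized discounted cost below $1$ by a multiple of $1/\ln(1/\eta)$. Accuracy $2^{-n}$ would thus require a discount factor with exponentially many digits.

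## 3. Discounted approximation of the stopping problem

Stopping problems do not suffer from the slow convergence of Remark 1. The difficulty in proving this is that an approximate solution of (12) makes a small error at every step, and the number of steps is unbounded. We group the states by their approximate values. A step from a known state that stays in its group will make no error. Any other step from a known state will produce enough variance to pay for the errors that follow.

In this section $\psi$ is any risk function, $\Lambda$ is defined by (12), and $U$ solves
$$U=\min\{\psi,\ \eta+(1-\eta)\min_v\Pi^vU\}.\tag{14}$$
Given $\varepsilon\in(0,1)$, put
$$\theta_0=\min\{p,\varepsilon\},\qquad\theta_{l+1}=\frac{\varepsilon\,\theta_l^2\,\rho(\theta_l/2)}{8s+16}.\tag{15}$$

**Theorem 2.** *Assume (A). If $\eta\le\theta_s\rho(\theta_s)/2$, then $\Lambda\le U\le\Lambda+2\varepsilon$. In particular, this holds when*
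$$\ln(1/\eta)\ge K\,(\ln(1/\theta_0))^{2^{s+1}}.$$

**Proof.** The last assertion follows from $\ln(1/\theta_{l+1})\le K\ln^2(1/\theta_l)$. Comparing the iterates of (12) and (14) gives $\Lambda\le U$.

Put $F=U-\varepsilon U(1-U)$. The function $x-\varepsilon x(1-x)$ has derivative in $[0,2]$ on $[0,1]$ and second derivative $2\varepsilon$. Since $\Pi^vU\ge U-\eta$, we obtain
$$\Pi^vF(\nu)\ge F(\nu)-2\eta+\varepsilon R(\nu,v),\qquad R(\nu,v):=\int(U(\pi)-U(\nu))^2\,\Pi^v(\nu,d\pi).\tag{16}$$

Arrange the numbers $U(e_i)$ in increasing order. There are $s-1$ consecutive gaps, so for some $l\in\{0,\dots,s-1\}$ none lies in $(\theta_{l+1},\theta_l]$. Write $\Delta=\theta_l$ and $\delta=\theta_{l+1}$. Divide $E$ into groups by cutting at the gaps larger than $\Delta$. Values within a group differ by at most $s\delta$, and values in different groups differ by more than $\Delta$.

Let $a_i$ be the minimum of $F(e_j)$ over the group of $i$, and set $b=(2s+4)\delta$. Then
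$$F(e_i)-2s\delta\le a_i\le F(e_i),\qquad b=\varepsilon\Delta^2\rho(\Delta/2)/4.$$
We prove by induction on $k$ that
$$\Lambda_k\ge F-b\ \text{ on }S,\qquad\Lambda_k(e_i)\ge a_i\ \text{ for all }i.\tag{17}$$
Both bounds hold for $\psi$, because $\psi\ge U\ge F$. It therefore suffices to deduce them for each $\Pi^v\Lambda_k$ from (17).

If $\pi(j)\ge1-\delta$, the Lipschitz property gives
$$\Lambda_k(\pi)\ge a_j-\delta\ge F(\pi)-(2s+3)\delta=F(\pi)-b+\delta.$$
Some entry of $\nu P^v$ is at least $1/s\ge\delta$. By Lemma 1, this improvement by $\delta$ therefore occurs with probability at least $\rho(\delta)$. Using (16) and $2\eta\le\delta\rho(\delta)$, we get
$$\Pi^v\Lambda_k(\nu)\ge\Pi^vF(\nu)-b+\delta\rho(\delta)\ge F(\nu)-b+\varepsilon R(\nu,v).\tag{18}$$
This proves the first bound.

Now take $\nu=e_i$. If all successors of $i$ under $v$ belong to the group of $i$, then (5) gives
$$\Pi^v\Lambda_k(e_i)\ge\sum_jP^v(i,j)\Lambda_k(e_j)\ge a_i.$$
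Otherwise some $j$ in another group has $P^v(i,j)\ge p\ge\Delta/2$. With probability at least $\rho(\Delta/2)$ the posterior satisfies $\pi(j)\ge1-\Delta/2$, and then $|U(\pi)-U(e_i)|\ge\Delta/2$. Thus $\varepsilon R(e_i,v)\ge b$, and (18) yields $\Pi^v\Lambda_k(e_i)\ge F(e_i)\ge a_i$.

This proves (17). Letting $k\to\infty$ gives $\Lambda\ge F-b\ge U-2\varepsilon$. ■

## 4. Solution of discounted problems

Put $d=s-1$. On the interior of $S$ we use the coordinates $t_i=\ln(\pi(i)/\pi(s))$, $i\le d$. We write $t(\pi)$ for this map and $\pi(t)$ for its inverse.

Let $\Sigma$ be the Gram matrix of the vectors $h(i)-h(s)$, $i\le d$. It is positive definite by (A). Given the state $j$, the vector $(\ln\varphi_i(y)-\ln\varphi_s(y))_{i\le d}$ is Gaussian with covariance $\Sigma$ and some mean $m_j$. Writing $\mathcal N_\Sigma$ for the centred Gaussian density with covariance $\Sigma$, we have for interior $q$
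$$\Phi f(q)=\sum_jq(j)\int\mathcal N_\Sigma(t-t(q)-m_j)f(\pi(t))\,dt.\tag{19}$$

For $0<\delta\le1/2$ put $q^\delta(j)=(1-\delta)q(j)+\delta/s$. For an integer $M\ge1$ define
$$Z=M^{-1}\mathbb Z^d\cap[-M,M]^d,\qquad r_z(q)=M^{-d}\sum_jq^\delta(j)\,\mathcal N_{\Sigma/2}(z-t(q^\delta)-m_j).$$

**Lemma 3.** *With $M=\lceil K\ln(1/\delta)\rceil$ and $K$ large enough, every risk function $f$ and every $q\in S$ satisfy*
$$\Big|\Phi f(q)-\sum_{z\in Z}r_z(q)\int\mathcal N_{\Sigma/2}(t-z)f(\pi(t))\,dt\Big|\le2\delta.\tag{20}$$

**Proof.** Since $\Phi f$ is a risk function, $|\Phi f(q)-\Phi f(q^\delta)|\le\delta$. Next,
$$\mathcal N_{\Sigma/2}(z-x)\,\mathcal N_{\Sigma/2}(t-z)=\mathcal N_\Sigma(t-x)\,\mathcal N_{\Sigma/4}\big(z-\tfrac{x+t}2\big).$$
By Poisson summation, $M^{-d}$ times the sum of the last factor over $z\in M^{-1}\mathbb Z^d$ differs from $1$ by at most $Ke^{-M^2/K}$, uniformly in $x$ and $t$.

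Insert this in (19) with $x=t(q^\delta)+m_j$. Since $\|t(q^\delta)\|_\infty\le\ln(s/\delta)$, we may assume $\|x\|_\infty\le M/2$. The lattice points outside $Z$ then have total weight at most $Ke^{-M^2/K}$. For our choice of $M$ these two errors add up to at most $\delta$. ■

Thus $\Phi$ is approximated by a positive operator of rank $O(\ln^{2d}(1/\delta))$. The minimum in (6) is not smooth, so we also need to integrate accurately over the regions where the different actions are best.

**Lemma 4.** *Fix $d$. Given $n$ and polynomials $g,f_1,\dots,f_m\in\mathbb Q[t_1,\dots,t_d]$ in dense representation, the integral of $g$ over*
$$\{t\in(-1,1)^d:f_1(t)>0,\dots,f_m(t)>0\}$$
*can be computed within $2^{-n}$ in time polynomial in $n$ and the length of the data.*

**Proof.** We use induction on $d$, the case $d=0$ being trivial. We may assume that no $f_i$ is zero. Let $I(x)$ be the integral over the section $t_1=x$. We first locate the singularities of $I$.

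*Projection.* Put $F_d=(1-t_d^2)\prod_if_i$. Given $F_k\in\mathbb Q[t_1,\dots,t_k]$, let $H_k$ be the squarefree part of
$$\operatorname{Res}_\zeta\big(F_k(t_1,\dots,t_{k-1},\zeta),\,F_k(t_1,\dots,t_{k-1},2t_k-\zeta)\big).$$
For $k\ge2$, let $F_{k-1}$ be the product of $1-t_{k-1}^2$, the leading coefficients of $F_k$ and $H_k$ in $t_k$, and the discriminant of $H_k$ in $t_k$. These polynomials are nonzero. Since $d$ is fixed, they can be computed in polynomial time [2], and their degrees have a polynomial bound $D$.

Over a complex point where $F_{k-1}\ne0$, the roots of $H_k$ are simple and are exactly the midpoints of pairs of roots of $F_k$. They include the roots of $F_k$, and in particular $\pm1$. Over a real point they also include the real parts of the roots of $F_k$.

*Continuation.* Let $x\in(-1,1)$ be at distance $\varrho>0$ from the real roots of $H_1$. Then $F_1$ has no zeros in the disc $|z-x|<\varrho$. We claim that $I$ extends holomorphically to $|z-x|<\varrho\kappa^{-d}$, where $\kappa$ is an absolute constant times $D^{2d}$, and that there
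$$|I|\le I_0:=4^d\max\{1,\max_{|t_1|,\dots,|t_d|\le5}|g(t)|\}.\tag{21}$$

Over $(x-\varrho,x+\varrho)$, cut the cube successively along the real roots of $H_2,\dots,H_d$. Apart from a null set in each section, this divides it into cylindrical cells on which every $f_i$ has constant sign. A cell is parametrized by $t_1$ and $u\in(0,1)^{d-1}$ through
$$t_k=a_k+u_k(b_k-a_k),\qquad k=2,\dots,d,\tag{22}$$
where $a_k<b_k$ are consecutive real roots of $H_k(t_1,\dots,t_{k-1},\cdot)$ in $[-1,1]$. The Jacobian is $\prod_k(b_k-a_k)$.

Fix a cell and $u$. Suppose that $t_1(z)=z,t_2(z),\dots,t_{k-1}(z)$ have been continued to a disc of radius $R$ about $x$, with $F_{k-1}\ne0$ along them. The roots of $H_k$ are then distinct holomorphic functions on this disc. Those that are roots of $F_k$ form a fixed subfamily, by continuity of the roots of $F_k$.

Let $e=r-r'$ be the difference of two distinct roots of $H_k$. If $e$ is not constant, it takes each value at most $D^{2d}$ times. To see this, consider the equations of degree at most $D$ that define $a_2,b_2,\dots,a_{k-1},b_{k-1},r,r'$. Their Jacobian in these unknowns is triangular and nonsingular, so locally they determine the unknowns as functions of $z$. Each point where $e$ takes a given value therefore yields an isolated solution of these equations together with one linear equation. Bézout's theorem bounds the number of such solutions.

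As $e$ has no zeros, $\ln e$ is holomorphic, and its image contains no disc of radius greater than $\pi D^{2d}$. Bloch's theorem says that the image of a disc of radius $R'$ about $z$ under a holomorphic $f$ contains a disc of radius $c_0R'|f'(z)|$, with $c_0>0$ absolute. Hence $|e'/e|\le2\pi D^{2d}/(c_0R)$ for $|z-x|<R/2$. For a suitable $\kappa$ it follows that
$$|\ln(e(z)/e(x))|\le1/2\quad\text{for }|z-x|<R/\kappa.\tag{23}$$

Continue $t_k$ by (22), and let $r$ be a root of $F_k$. The number $\operatorname{Re}r(x)$ is a root of $H_k$, so it lies outside $(a_k(x),b_k(x))$. If $\operatorname{Re}r(x)\le a_k(x)$, write
$$t_k-r=u_k(b_k-a_k)+(a_k-r).$$
At $x$ the first term is positive and the second has nonnegative real part. By (23), on the smaller disc either the second term vanishes identically, or the arguments of the two terms differ by at most $\pi/2+1<\pi$. Hence $t_k\ne r$. The case $\operatorname{Re}r(x)\ge b_k(x)$ is symmetric. So $F_k\ne0$ along the continuation, and we can pass to the next $k$.

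By (23), $|b_k-a_k|$ and $|t_k+1|$ are at most twice their values at $x$. Integrate $g(t(z))\prod_k(b_k-a_k)$ over $u$ and sum over the cells where all $f_i>0$. This proves the claim and (21).

*Quadrature.* Isolate the real roots of $H_1$ [2], and remove neighbourhoods of them of total length at most $2^{-n-1}/I_0$. Here $\ln I_0$ is polynomially bounded. Divide the remainder of $[-1,1]$ into dyadic intervals, each of length at most $\kappa^{-d}/2$ times its distance from the roots. With geometrically graded lengths, polynomially many intervals suffice.

On each interval, Cauchy's estimates show that interpolation of $I$ at $l$ equally spaced points has error at most $I_02^{-l}$. So a polynomially bounded $l$ suffices. The Lagrange basis polynomials are bounded by $l^l$ on the interval, so the values of $I$ at these points are needed only to polynomially many digits. They are supplied by the induction hypothesis. Integrating the interpolants completes the proof. ■

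**Theorem 3.** *Fix $s$ and a rational sensor satisfying (A). Given $n$ and an instance of (6) with rational data, each $Q_a(\nu)$ can be evaluated within $2^{-n}$ at any rational $\nu\in S$. The time is polynomial in $n$ and in the binary lengths of $\nu$ and of the data, including $\eta$.*

**Proof.** *A finite system.* Let $D$ now denote the number of pairs $(B,z)$ with $B$ a mode and $z\in Z$. Since $D\le K\ln^{2d}(1/\delta)$, we can choose a rational $\delta$ with
$$16D\delta/\eta\le2^{-n},\qquad\ln(1/\delta)\le K(n+1+\ln(1/\eta)).$$
For $w\in\mathbb R^D$, with the maximum norm, define
$$Q_a^w(\nu)=\langle c_a,\nu\rangle+\gamma_a\sum_{z\in Z}r_z(\nu P_a)\,w(B_a,z),\tag{24}$$
$$(\mathcal Tw)(B,z)=\int\mathcal N_{\Sigma/2}(t-z)\min_{a\in A(B)}Q_a^w(\pi(t))\,dt.$$
Taking $f=1$ in (20) gives $\sum_zr_z\le1+2\delta$. Hence $\mathcal T$ is monotone and is a contraction with factor $1-\eta/2$. Let $\hat w$ be its fixed point.

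Put $w^*(B,z)=\int\mathcal N_{\Sigma/2}(t-z)U(B,\pi(t))\,dt$. By (20), $|Q_a^{w^*}-Q_a|\le2\delta$. Thus $\|\mathcal Tw^*-w^*\|\le2\delta$, which gives $\|\hat w-w^*\|\le4\delta/\eta$ and $\|\hat w\|\le2$. It now suffices to compute a rational $w$ with
$$\|w-\hat w\|\le9D\delta/\eta.\tag{25}$$
Indeed, then $|Q_a^w-Q_a|\le15D\delta/\eta$, and (24) is a sum of polynomially many elementary functions.

*Linearization of $\mathcal T$.* Let $w$ be rational with $\|w\|\le3$, and let $i=(B,z)$. We can compute in polynomial time a rational affine function $L_i$ such that
$$L_i(w')\ge(\mathcal Tw')_i-\delta\ \text{ for all }\|w'\|\le3,\qquad L_i(w)\le(\mathcal Tw)_i+\delta.\tag{26}$$

To do so, restrict the integral to a cube of polynomial side, outside which the Gaussian mass is less than $\delta/100$. Put $t_s=0$. On the region $\max_k|\operatorname{Im}t_k|\le1$, every positive combination of the $e^{t_k}$ lies in the sector $|\arg|\le1$. Consequently $(\pi(t)P_a)^\delta$ is holomorphic and bounded there, and its logarithmic coordinates are holomorphic with imaginary parts at most $2$ in absolute value.

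It follows that $\langle c_a,\pi(t)\rangle$, $r_{z'}(\pi(t)P_a)$ and $\mathcal N_{\Sigma/2}(t-z)$ are holomorphic and bounded by $K$ on that region. By Bernstein's estimate for Chebyshev interpolation, applied in each variable, they can be approximated on the cube to any polynomial number of digits by rational polynomials of polynomial degree. These polynomials are computable in polynomial time.

After this replacement each $Q_a^w(\pi(t))$ is a polynomial. Retain one action from each group of identical polynomials, and partition the cube, up to a null set, according to which polynomial is least. Keep this partition fixed and integrate the corresponding $Q_a^{w'}$. The result is affine in $w'$, and Lemma 4, after rescaling the cube, computes its coefficients. A fixed selection of actions is never better than the minimum, and at $w'=w$ ours attains it up to the approximation errors. With enough digits we obtain (26).

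*Location of the fixed point.* We use the central cut ellipsoid method [12, Section 3.2] in the following form. It starts from a ball containing $[-3,3]^D$. At each step it queries a rational point of polynomial length and receives a rational half-space whose boundary passes through that point. After a number of steps polynomial in $D$ and $\ln(1/\delta)$, the part of the ball lying in all the half-spaces has volume less than $\delta^D$.

Let $X$ be the cube $\{w':\|w'-\hat w\|\le\delta\}$. We answer a query $w$ as follows.

(a) If $\|w\|>3$, cut by an offending coordinate. This preserves $X$.

(b) Otherwise, if $L_i(w)-w_i<-3\delta$ for some $i$, keep the half-space $L_i(w')-w_i'\ge L_i(w)-w_i$. This preserves $X$, because there $\|\mathcal Tw'-w'\|\le2\delta$ and so $L_i(w')-w'_i\ge-3\delta$.

(c) Otherwise record $w$ and keep the half-space $\sum_iw_i'\ge\sum_iw_i$.

A recorded point satisfies $w\le\mathcal Tw+4\delta$. By monotonicity and contraction, $w\le\hat w+8\delta/\eta$ in every coordinate. By the volume bound, some cut removes a point of $X$, and this cut must be of type (c). The recorded point with the largest sum therefore satisfies $\sum_iw_i\ge\sum_i\hat w_i-D\delta$. These two inequalities give (25). ■

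## 5. Control algorithm

Given $n$, put $\varepsilon=2^{-n}/16$. Take for $p$ the minimum of $1/s$ and the nonzero transition probabilities. The computation has two stages.

First we list the classes. Put $\theta=\min\{\varepsilon,p^{N+1}\}$ and choose a rational $\eta_1\le\varepsilon\rho(\theta)/N$. For each class we solve (7) with $\eta=\eta_1$ and evaluate it within $\varepsilon$ at one point $(B,e_i)$ with $i\in B$. By (8) and (10), this gives a rational $\hat\lambda_{\mathcal C}\in[0,1]$ within $3\varepsilon$ of $\lambda_{\mathcal C}$.

Next we define $\hat\psi$ by (11) with these numbers. We solve (14) for $\hat\psi$, with a rational $\eta=\eta_2$ admitted by Theorem 2, and call the solution $U$. This is an instance of (6) with one mode, in which each pair $(\mathcal C,B)$ is a stopping action with $\gamma_a=0$.

The control has two phases. In the first we choose actions that attain the minimum in (14) within $\varepsilon\eta_2$, until a stopping action $(\mathcal C,B)$ is chosen. We then restart the filter on $B$, as in the proof of Theorem 1. From that time on we choose controls that attain the minimum in (7) within $\varepsilon\eta_1$. Denote the resulting control by $\{v_k^*\}$.

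**Theorem 4.** *Fix $s$ and a rational sensor satisfying (A). Let $V$ be finite, and let the stochastic matrices $P^v$, the costs $c(i,v)\in[0,1]$ and the initial law $\mu$ be arbitrary rational data of total binary length $L$. In time polynomial in $n+L$, a deterministic algorithm computes $\lambda(\mu)$ within $2^{-n}$ and a description of a control with*
$$J_\mu(\{v_k^*\})\le\lambda(\mu)+2^{-n}.$$
*Each decision of this control is computed in time polynomial in $n+L$ from the current phase, class and node, and polynomially many digits of the current filter.*

**Proof.** We have $\ln(1/p)\le KL$. By the form of $\rho$ and Theorem 2, $\eta_1$ and $\eta_2$ can be chosen with length polynomial in $n+L$. The number of classes is bounded in terms of $s$. The functions $Q_a$ are Lipschitz, so polynomially many digits of the filter suffice for each decision. The assertions on running time now follow from Theorem 3.

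Replacing $\psi$ by $\hat\psi$ changes the stopping value by at most $3\varepsilon$. Theorems 1 and 2 therefore give
$$|U(\mu)-\lambda(\mu)|\le5\varepsilon.\tag{27}$$
It is enough to evaluate $U(\mu)$ within $\varepsilon$.

Let $\tau$ be the end of the first phase. Let $Y\in[0,1]$ be the terminal cost $\hat\lambda_{\mathcal C}\pi_\tau(B)+1-\pi_\tau(B)$ of the chosen stopping action, and put $Y=1$ if $\tau=\infty$. Summing the approximate equalities in (14) with weights $(1-\eta_2)^k$ gives
$$\mathbb EY\le\mathbb E\big[1-(1-\eta_2)^\tau+(1-\eta_2)^\tau Y\big]\le U(\mu)+\varepsilon.$$

Condition on the observations up to a finite $\tau$. If also $x_\tau\in B$, then by (8)–(10) the long run expected average cost is at most $\lambda_{\mathcal C}+3\varepsilon\le\hat\lambda_{\mathcal C}+6\varepsilon$. In all other cases it is at most $1$. By Fatou's lemma and (27),
$$J_\mu(\{v_k^*\})\le\mathbb EY+6\varepsilon\le\lambda(\mu)+12\varepsilon.\qquad■$$

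**Corollary 1.** *Under the hypotheses of Theorem 4, suppose that $\sum_vP^v$ is irreducible. Then $\lambda$ does not depend on $\mu$, and the control may be taken of the time-invariant form $v_k=u(\pi_k)$.*

**Proof.** Consider (7) with a single mode, all controls allowed, and the extrema $U_\eta^\pm$ taken over $S$. Any two states are joined by a path of length between $1$ and $s$, so the proof of Lemma 2 applies. The lower bound in (9) now holds for every control. Hence $\lambda$ is constant, and the approximate minimizers computed by Theorem 3 with $\eta=\eta_1$ give the required $u$. ■

For finite $V$ and rational data, this computes each of the nearly optimal control functions on which the adaptive procedure of [9] is based.

**Remark 2.** The number of states has to be restricted. When $s$ is part of the input and $h(i)=e_i$, it is NP-hard to distinguish $\lambda(\mu)=0$ from $\lambda(\mu)=1$.

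Given a formula with $m$ clauses and $l$ variables, let the chain run in rounds. Each round begins with a uniformly drawn hidden clause. The next $l$ binary controls assign values to the variables, while the state records the clause, the position in the round and whether the clause has been satisfied. An unsatisfied clause leads to an absorbing state of cost $1$. Otherwise a new round begins. All other costs are $0$.

If the formula is satisfiable, then $\lambda(\mu)=0$. Suppose it is not, and put $\beta=\int\min_j\varphi_j>0$. With probability $\beta$, independently at each step, the observation may be regarded as drawn from a law that does not depend on the state. If this happens throughout a round, the assignment is independent of the clause. Each round therefore ends in absorption with conditional probability at least $\beta^{l+1}/m$, and $\lambda(\mu)=1$.
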